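# Prescribing the multifractional function of a Gaussian process

Claude

*Autonomous unpublished manuscript*

## Abstract

A process has multifractional function $\alpha$ when its increments at scale $\varepsilon$ around each point $t$, divided by $\varepsilon^{\alpha(t)}$, converge to a fractional Brownian motion of index $\alpha(t)\in(0,1)$ and variance $\sigma^2(t)>0$. We determine all the pairs $(\alpha,\sigma)$ that occur: $\sigma$ must be of Baire class one, and $\alpha$ must be a pointwise limit of $n$-Lipschitz functions at speed $o(1/\log n)$. Every such pair is realized by a continuous Gaussian process. Some functions with modulus of continuity $O(1/|\log h|)$ are realized by no process on any set of positive measure. We solve the same problem for all continuous self-similar tangent processes with stationary increments, index in $(0,1)$ and no atom at zero. For continuous centred Gaussian processes, discrete observations of one path identify $\alpha$ at all points at once.

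Key words: Gaussian processes, multifractional function, tangent process, Baire class one.

AMS classification: 60G15, 60G18, 60G22, 26A21, 62G05.

## 1 Introduction

The multifractional Brownian motions of Peltier and Lévy Véhel (1995) and Benassi *et al.* (1997) let the index of fractional Brownian motion vary with time. Benassi, Cohen and Istas (1998) single out two properties that make $\alpha$ the multifractional function of a process $X$. First, $|h|^{-2\alpha(t)}\mathbb E(X(t+h)-X(t))^2$ tends to a normalized variance $\sigma^2(t)$. Second, the rescaled increments around $t$ converge to a fractional Brownian motion of index $\alpha(t)$. They prove both for a harmonizable model in which $\alpha$ and $\sigma$ are $C^1$, and they recover $\alpha(t)$ from localized quadratic variations. We ask how much of this smoothness is forced by the two properties themselves.

Weaker sufficient conditions have since been obtained by changing the model. Surgailis (2008) and Loboda *et al.* (2021) prove local scaling under conditions of the type $\alpha(t+h)-\alpha(t)=o(1/|\log h|)$. Benassi *et al.* (2000) treat step functions. Ayache and Lévy Véhel (2000) build a process from a sequence of regular functions approximating an irregular index, and obtain local scaling under further conditions on that sequence. Falconer and Lévy Véhel (2009) construct processes with prescribed tangents, including non-Gaussian ones. For the pointwise Hölder exponent the analogous problem is solved: every lower limit of continuous functions with values in $[0,1]$ occurs (Ayache *et al.* (2007)). For local scaling we know of no earlier characterization.

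We give a necessary and sufficient condition, valid on an arbitrary set of times. It allows jumps, and even a Cantor set of discontinuities. It excludes some monotone absolutely continuous functions, and it shows that the $o$ above cannot be replaced by $O$. The obstruction applies to all processes, Gaussian or not. We then characterize the families of tangent processes that can be prescribed, among continuous self-similar processes with stationary increments, index in $(0,1)$ and no atom at zero. Within this class, that is a converse to the structure theorem of Falconer (2002, 2003). Finally, for continuous centred Gaussian processes, strongly consistent identification of $\alpha$ needs nothing beyond local scaling. Throughout, the normalization is the exact power $\varepsilon^{\alpha(t)}$; slowly varying corrections are not considered.

Three ideas are borrowed. The use of gauges comes from the description of Baire class one by Lee *et al.* (2001). Assigning a different approximation of $\alpha$ to each range of scales is due to Ayache and Lévy Véhel (2000). Building fractional Brownian motion from triangular pulses goes back to Cioczek-Georges and Mandelbrot (1996).

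Section 2 introduces the condition, proves its necessity and gives examples. Section 3 contains the constructions, and Section 4 deals with identification.

## 2 Multifractional functions and local scaling

Let $E$ be any subset of $(0,1)$, the main case being $E=(0,1)$. Let $\alpha:E\to(0,1)$ and $\sigma:E\to(0,\infty)$ be arbitrary functions. Processes are real valued, and a process given on $[0,1]$ is extended by its endpoint values. We write $B_H$ for fractional Brownian motion with $\mathbb E B_H(1)^2=1$.

**Definition 1** *A square integrable process $X$ satisfies the quadratic mean condition at $t$ if*
$$\lim_{h\to0}|h|^{-2\alpha(t)}\,\mathbb E(X(t+h)-X(t))^2=\sigma^2(t).\tag{Q}$$
*A process $X$ with continuous paths has tangent process $Y_t$ at $t$ if*
$$\Big(\frac{X(t+\varepsilon u)-X(t)}{\varepsilon^{\alpha(t)}}\Big)_{u\in\mathbb R}\longrightarrow Y_t\qquad(\varepsilon\downarrow0)\tag{S}$$
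*in distribution, for uniform convergence on compact sets.*

A map from $E$ to a metric space is of *Baire class one* if it is a pointwise limit of maps continuous on $E$. Our two conditions are the following.

**B 1** *Logarithmic approximation.* There are $n$-Lipschitz functions $\alpha_n:[0,1]\to[0,1]$ such that $(\alpha_n(t)-\alpha(t))\log n\to0$ for every $t\in E$.

**B 2** *Normalized variance.* The function $\sigma$ is of Baire class one on $E$.

No uniformity in $t$ is required. To restate these conditions, call any function $\delta:E\to(0,1)$ a *gauge*. Distinct points $s,t\in E$ are *$\delta$-close* if $|s-t|<\min(\delta(s),\delta(t))$. For $s\ne t$ put
$$D(s,t)=|\alpha(s)-\alpha(t)|\,\log\frac1{|s-t|}.$$

**Lemma 1** *(1) The following are equivalent.*

- *(a) B1 holds.*
- *(b) For every $\eta>0$ there is a gauge $\delta$ such that $D\le\eta$ on $\delta$-close pairs.*
- *(c) For every $\eta>0$, $E$ is a countable union of sets, closed in $E$, on each of which $D\le\eta$.*

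*(2) If $\theta$ is of Baire class one, then for every $\eta>0$ there is a gauge $\delta$ such that $\operatorname{dist}(\theta(s),\theta(t))\le\eta$ on $\delta$-close pairs. The converse holds for real valued $\theta$.*

Part (2) is the criterion of Lee *et al.* (2001). We include its proof because $E$ is arbitrary.

*Proof of Lemma 1*

(a)⇒(b). Choose $\delta(t)$ so that $|\alpha_n(t)-\alpha(t)|\log n\le\eta/8$ for $n\ge\delta(t)^{-1/2}$, and $2\sqrt d\log(1/d)\le\eta/2$ for $d<\delta(t)$. For a close pair at distance $d$, take $n=\lceil d^{-1/2}\rceil$. Since $\log(1/d)\le2\log n$, we get $D\le\eta/2+nd\log(1/d)\le\eta$.

(b)⇒(a). Take gauges $\delta_1\ge\delta_2\ge\cdots$, with $\delta_m$ corresponding to $\eta=1/m$. Define the *rank* of $s$ at scale $\rho$ by
$$m_\rho(s)=\max\{m\le1/\rho:\ \delta_m(s)>\rho\},\qquad\max\emptyset=0.$$
For each $t\in E$, $m_\rho(t)\to\infty$ as $\rho\to0$. Moreover
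$$0<|s-t|\le\rho,\quad m_\rho(s)\ge m_\rho(t)=m\ge1\quad\Longrightarrow\quad s,t\text{ are }\delta_m\text{-close}.\tag{1}$$
Among the points of $E$ within $1/n$ of the node $p/n$, choose a point $s$ with maximal $m_{2/n}(s)$, and set $\alpha_n(p/n)=\alpha(s)$. Use the value $1/2$ if there is no such point. Linear interpolation gives an $n$-Lipschitz function. A point $t\in E$ is a candidate at both neighbouring nodes, so for large $n$ (1) gives
$$|\alpha_n(t)-\alpha(t)|\le\frac1{m_{2/n}(t)\log(n/2)}.$$

(b)⇒(c). The sets $\{t\in E\cap[i/n,(i+1)/n]:\delta(t)>1/n\}$ cover $E$, and $D\le\eta$ on each. Suppose that points $s_l\neq t$ of one of them tend to $t\in E$. Then $s_l,t$ are eventually $\delta$-close, so $\alpha(s_l)\to\alpha(t)$. The bound therefore extends to the closure in $E$.

(c)⇒(b). Enumerate the sets as $E_1,E_2,\dots$. If $E_i$ is the first that contains $t$, take $\delta(t)$ smaller than the distance from $t$ to $E_1\cup\dots\cup E_{i-1}$. Two close points then have the same first index.

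(2) Let $\theta=\lim\theta_n$ with $\theta_n$ continuous. Choose $n(t)$ so that $\theta_n(t)$ is within $\eta/3$ of $\theta(t)$ for $n\ge n(t)$. Choose $\delta(t)$ so that $\theta_{n(t)}(s)$ is within $\eta/3$ of $\theta_{n(t)}(t)$ for $|s-t|<\delta(t)$. For a close pair with $n(s)\le n(t)$, apply the triangle inequality through $\theta_{n(t)}$. The converse follows from the interpolation used in (b)⇒(a). □

The next proposition is the obstruction. It uses only single increments to the right of $t$.

**Proposition 1** *Let $X$ be any process. Assume that for every $t\in E$, as $h\downarrow0$, $h^{-\alpha(t)}(X(t+h)-X(t))$ converges in distribution to a variable $\xi_t$ with $\mathbb P(\xi_t=0)=0$. Then B1 holds. If each $\xi_t$ is $\mathcal N(0,\sigma^2(t))$, then B2 also holds.*

*Both B1 and B2 hold if, instead, $X$ satisfies (Q) at every $t\in E$.*

*Proof of Proposition 1*

In the first case let $g(\xi)=\mathbb E\big[|\xi|/(1+|\xi|)\big]$. This functional is continuous under convergence in distribution, and $c\mapsto g(c\xi_t)$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Define $v(t)$ by $g(\xi_t/v(t))=1/2$. For Gaussian limits, $v$ is a constant multiple of $\sigma$. Under (Q), let $g$ be the $L^2$ norm and $v=2\sigma$.

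For $\kappa\in\{1/2,1/4\}$, consider the two increments
$$X(t+d^\kappa)-X(t)\qquad\text{and}\qquad X(t+d+d^\kappa)-X(t+d).$$
As $d\downarrow0$ we have $d+d^\kappa\sim d^\kappa$, and $d^{-\kappa\alpha(t)}(X(t+d)-X(t))\to0$ in probability (in $L^2$ under (Q)). After division by $d^{\kappa\alpha(t)}$, both increments thus converge in distribution to $\xi_t$ (under (Q), their norms tend to $\sigma(t)$). Given $\eta>0$, there is therefore a gauge $\delta$ such that
$$g\Big(\frac{e^{-\eta}\Delta}{v(t)d^{\kappa\alpha(t)}}\Big)<\frac12<g\Big(\frac{e^{\eta}\Delta}{v(t)d^{\kappa\alpha(t)}}\Big)\tag{2}$$
for $d<\delta(t)$, for both values of $\kappa$, and for $\Delta$ equal to either increment.

Let $t$ and $s=t+d$ be $\delta$-close. The variable $\Delta=X(s+d^\kappa)-X(s)$ is the first increment for $s$ and the second for $t$. Since $c\mapsto g(c\Delta)$ is nondecreasing, the two instances of (2) give
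$$\Big|\log\frac{v(s)}{v(t)}+\kappa(\alpha(s)-\alpha(t))\log d\Big|\le2\eta,\qquad\kappa=\tfrac12,\ \tfrac14.$$
It follows that $D(s,t)\le16\eta$ and $|\log v(s)-\log v(t)|\le6\eta$. By Lemma 1, B1 holds and $\log v$ is of Baire class one. Hence so is $v$. □

We now compare B1 with more familiar kinds of regularity.

**Proposition 2** *For functions $\alpha:(0,1)\to(0,1)$ the following hold.*

1. *B1 holds on $(0,1)$ if $\lim_{s\to t}D(s,t)=0$ for all but countably many $t$. It also holds if $\alpha$ is constant on a closed set and constant on its complement.*
2. *If B1 holds on $(0,1)$, then every point of some dense open set has a neighbourhood on which $D\le1$.*
3. *B1 fails on $(0,1)$ for some nondecreasing absolutely continuous $\alpha$.*
4. *There is an $\alpha$ with $\sup D<\infty$ that satisfies B1 only on sets that are Lebesgue null and meagre.*
5. *Every Lebesgue measurable $\alpha$ satisfies B1 on some set of Hausdorff dimension one.*

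*Proof of Proposition 2*

1. Enumerate the exceptional points as $t_i$ and take $\delta(t_i)\le\min_{j<i}|t_i-t_j|$. At any other $t$, choose $\delta(t)$ so that $D(s,t)\le\eta$ for $0<|s-t|<\delta(t)$. Every close pair contains a non-exceptional point, so (b) holds. The second claim follows from (c), because an open set is a countable union of closed sets.

2. Apply Baire's theorem to (c) with $\eta=1$.

3. Let $N_k=2^{4^k}$. On the Cantor set of points $\frac14+\sum_{k\ge1}e_k/N_k$, with $e_k\in\{0,1\}$, put $\alpha=\frac14+\sum e_k3^{-k}$. Extend $\alpha$ affinely on the gaps and by constants at both ends. It is continuous and nondecreasing. The image of the Cantor set is null, so $\alpha$ is absolutely continuous.

   If (c) held, Baire's theorem would make $D$ bounded on a nonempty relatively open part of the Cantor set. For every large $k$, such a part contains two points that differ only in $e_k$. For these points $D=(4/3)^k\log2$, a contradiction.

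4. Take
$$\alpha(t)=\frac12+\sum_{k\ge1}4^{-k}\cos(2\pi N_kt).$$
Over a distance $d$, the terms with $N_k\le d^{-1/2}$ vary in total by $O(\sqrt d)$, and the others by $O(1/\log(1/d))$. So $D$ is bounded.

   Suppose B1 holds on $E$. By (c) and continuity, $E$ is covered by countably many compact sets on which $D\le1/4$. Suppose one of them has positive measure. Near a density point, and for large $k$, it contains points $s,t$ with $|s-t|\le1/N_k$, $\cos(2\pi N_ks)\ge2/3$ and $\cos(2\pi N_kt)\le-2/3$. Then
$$|\alpha(s)-\alpha(t)|\ge\tfrac43\,4^{-k}-\tfrac23\,4^{-k}-2\pi N_{k-1}/N_k\ge\tfrac12\,4^{-k}.$$
This gives $D(s,t)\ge\frac12\log2>\frac14$, a contradiction. Each compact set is thus null, and hence nowhere dense.

5. Máthé (2013) proves that, for every $\gamma\in(0,1)$, a measurable function on $[0,1]$ is $\gamma$-Hölder on some compact set of Hausdorff dimension $1-\gamma$. Take the union of these sets over $\gamma=1/n$, $n\ge2$. Cutting each into closed pieces of small diameter gives (c). □

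## 3 Realization result

The conditions of Section 2 are also sufficient.

**Theorem 1** *Let $E\subset(0,1)$, $\alpha:E\to(0,1)$ and $\sigma:E\to(0,\infty)$. The following are equivalent.*

1. *Some centred Gaussian process with continuous paths satisfies (Q), and (S) with $Y_t=\sigma(t)B_{\alpha(t)}$, at every $t\in E$.*
2. *Some square integrable process satisfies (Q) at every $t\in E$.*
3. *For some process $X$ and every $t\in E$, $h^{-\alpha(t)}(X(t+h)-X(t))$ converges in distribution to $\mathcal N(0,\sigma^2(t))$ as $h\downarrow0$.*
4. *B1 and B2 hold.*

**Theorem 2** *For each $t\in E$ let $Y_t$ be a process on $\mathbb R$ with continuous paths and stationary increments, self-similar of index $\alpha(t)\in(0,1)$, with $\mathbb P(Y_t(1)=0)=0$. Let $\mu_t$ be its law on $C[0,1]$. There is a process with continuous paths satisfying (S) at every $t\in E$ if and only if B1 holds and $t\mapsto\mu_t$ is of Baire class one for weak convergence.*

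For instance, one may prescribe a fractional Brownian motion on a Cantor set and a Rosenblatt process of a different index at all other points. On the other hand, for the function of Proposition 2(4), any process satisfies (Q), or (S) with a tangent as above, only on a null and meagre set.

**Remark 1** *A limit in (S) is automatically self-similar. Stationarity of its increments is an assumption of Theorem 2; by Falconer (2002, 2003) it holds at almost every point where the tangent is unique. The assumption on atoms is used only for necessity. The processes of Theorem 1 are not claimed to have the harmonizable form of Benassi, Cohen and Istas (1998).*

Both constructions must decide, at each place and scale, which point of $E$ to imitate. Points with a very small index or a very large variance may accumulate at $t$, and they must not spoil the limit there. The next lemma achieves this by letting such points act only at very small scales. For $k\ge1$ put
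$$r_k=2^{-2^k},\qquad\rho_k=r_k^{1/4},$$
so that $r_{k+1}=r_k^2$. The symbol $\partial$ means that no point is selected.

**Lemma 2** *Assume B1. Let $\theta$ be a map of Baire class one on $E$, and let $b:E\to\mathbb R$ be arbitrary. There are Borel maps $\tau_k:\mathbb R\to E\cup\{\partial\}$, each with finitely many values, that have the properties below. Here $w_k(x)=r_k^{\alpha(\tau_k(x))}$, with $w_k(x)=0$ if $\tau_k(x)=\partial$.*

*(i) $w_k\le8^{-k}$, and $b(\tau_k(x))\le k$ whenever $\tau_k(x)\ne\partial$.*

*(ii) For each $t\in E$ and all large $k$, $\tau_k\neq\partial$ on $[t-\rho_k,t+\rho_k]$. Moreover*
$$\sup_{|x-t|\le\rho_k}\Big\{\operatorname{dist}\big(\theta(\tau_k(x)),\theta(t)\big)+2^k\big|\alpha(\tau_k(x))-\alpha(t)\big|\Big\}\to0.$$

*(iii) For each $t\in E$ there is a constant $C_t$ such that, for all large $k$ and all $x$,*
$$w_k(x)\le r_k^{7\alpha(t)/8}+C_t8^{-k}|x-t|.$$

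*Proof of Lemma 2*

By Lemma 1 there are gauges $\delta_1\ge\delta_2\ge\cdots$ such that $\operatorname{dist}(\theta(s),\theta(t))+D(s,t)\le1/m$ on $\delta_m$-close pairs. Define ranks from these gauges as before. Call $s\in E$ *$k$-eligible* if
$$b(s)\le k\qquad\text{and}\qquad r_k^{\alpha(s)}\le8^{-k}\delta_1(s).$$
Every point of $E$ is $k$-eligible for large $k$.

Partition $\mathbb R$ into intervals of length $\rho_k$. On each interval, let $\tau_k$ be a point of maximal rank $m_{3\rho_k}$ among the $k$-eligible points within $\rho_k$ of the interval. Let it be $\partial$ if there is none. Then (i) holds.

Suppose that $t$ is $k$-eligible and $|x-t|\le\rho_k$. Then $t$ is a candidate, so $s=\tau_k(x)$ has rank at least $m=m_{3\rho_k}(t)$, and $|s-t|\le3\rho_k$. By (1), for large $k$,
$$\operatorname{dist}(\theta(s),\theta(t))+|\alpha(s)-\alpha(t)|\log\frac1{3\rho_k}\le\frac1m.$$
This proves (ii), and it proves (iii) for such $x$.

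Now let $|x-t|>\rho_k$ and $s=\tau_k(x)\ne\partial$. Then $|s-t|\le3|x-t|$. Fix $d_t\le\delta_1(t)$ with $1/\log(1/d_t)\le\alpha(t)/8$. If $|s-t|<\min(d_t,\delta_1(s))$, then $\alpha(s)\ge7\alpha(t)/8$ and (iii) holds. Otherwise $3|x-t|\ge d_t\delta_1(s)$, and eligibility gives $w_k(x)\le(3/d_t)8^{-k}|x-t|$. □

**Proposition 3** *Under B1 and B2, statement 1 of Theorem 1 holds.*

*Proof of Proposition 3*

Let $\psi(y)=\max(1-|y|,0)$ and $\Psi_{y,y'}(x,r)=\psi(\frac{y-x}r)-\psi(\frac{y'-x}r)$. Then
$$\int_{\mathbb R}\Psi_{y,y'}^2\,dx\le4r\min(1,|y-y'|/r)^2.\tag{3}$$
By scaling and dominated convergence, for $0<H<1$,
$$\int_0^\infty\!\!\int_{\mathbb R}r^{2H}\Psi_{y,y'}^2\,\frac{dx\,dr}{r^2}=c(H)^2|y-y'|^{2H},\tag{4}$$
where $c$ is positive and continuous on $(0,1)$.

The function $a=\sigma/c(\alpha)$ is of Baire class one, as one sees by truncating $\alpha_n$ to $[1/n,1-1/n]$. Apply Lemma 2 with $\theta=b=a$. On the $k$-th band $r_{k+1}<r\le r_k$, put
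$$A(x,r)=a(s)r^{\alpha(s)},\qquad s=\tau_k(x).$$
Put $A=0$ if $s=\partial$ or $r>r_1$. Thus $A\le kw_k(x)$ on the $k$-th band. Let $W$ be a Gaussian white noise with intensity $r^{-2}dx\,dr$, and define
$$G_k(y)=\int_{r_{k+1}<r\le r_k}A(x,r)\,\psi\Big(\frac{y-x}r\Big)W(dx,dr),\qquad X=\sum_{k\ge1}G_k.$$

*Continuity.* Let $I$ be an interval of length at most one, and let $S=k\sup\{w_k(x):\operatorname{dist}(x,I)\le r_k\}$. For $y,y'\in I$,
$$\mathbb EG_k(y)^2\le C2^kS^2,\qquad\mathbb E(G_k(y)-G_k(y'))^2\le C2^kS^2\min(1,|y-y'|/r_{k+1})^2.$$
Dudley's theorem bounds the expected oscillation of a centred Gaussian process by $C\int_0^\infty\sqrt{\log n(u)}\,du$, where $n(u)$ is the covering number for the $L^2$ distance (Ledoux and Talagrand (1991), Theorem 11.17). It yields a continuous version of $G_k$ with
$$\mathbb E\sup_I|G_k|\le C2^{k/2}S\sqrt{\log(1/r_{k+1})}\le C2^kS.\tag{5}$$
By (i) this is at most $Ck4^{-k}$. So the series converges almost surely, uniformly on compact sets.

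*Small scales.* Fix $t\in E$ and $K\ge1$, and put $H=\alpha(t)$. Let $r_{k+1}<\varepsilon\le r_k$ and $I=[t-K\varepsilon,t+K\varepsilon]$. Since $r_{k+2}<\varepsilon^2$ and $2^k\le\log_2(1/\varepsilon)$, (5) and (iii) give
$$\mathbb E\sup_I\Big|\sum_{j\ge k+2}G_j\Big|\le C\sum_{j\ge k+2}j2^j\big(r_j^{7H/8}+8^{-j}\varepsilon\big)=O\big(k2^k\varepsilon^{7H/4}+\varepsilon\big)=o(\varepsilon^H).\tag{6}$$
The values of this sum on $I$ are centred Gaussian, so their $L^2$ norms are also $o(\varepsilon^H)$.

*Remaining scales.* Let $X'=\sum_{j\le k+1}G_j$. For $y,y'\in I$,
$$\mathbb E(X'(y)-X'(y'))^2=\iint_{r>r_{k+2}}A^2\,\Psi_{y,y'}^2\,\frac{dx\,dr}{r^2}.$$
We compare this integral with $a(t)^2$ times (4).

On a band $j\le k+1$ we have $\varepsilon\le r_j^{1/2}$. So $\Psi_{y,y'}$ vanishes unless $|x-t|\le(K+1)r_j^{1/2}$, which is less than $\rho_j$ for large $j$. Also $\log(1/r)\le2^{j+1}$ on that band. Given $\eta>0$, (ii) therefore provides $j_0$, independent of $\varepsilon$, such that
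$$\Big|\frac{A(x,r)^2}{a(t)^2r^{2H}}-1\Big|\le\eta\qquad\text{when }\Psi_{y,y'}(x,r)\ne0\text{ and }r_{k+2}<r\le r_{j_0}.$$
By (3), the scales $r>r_{j_0}$ contribute at most $C(j_0)|y-y'|^2$ to either integral. The scales $r\le r_{k+2}$ contribute $O(\varepsilon^{4H})$ to (4). Hence, for $u,u'\in[-K,K]$, the quantity
$$\varepsilon^{-2H}\,\mathbb E\big(X'(t+\varepsilon u)-X'(t+\varepsilon u')\big)^2$$
tends to $\sigma^2(t)|u-u'|^{2H}$ and is bounded by $C|u-u'|^{2H}$. The limit gives convergence of the finite dimensional distributions. The bound gives tightness, by Gaussian moments and Kolmogorov's criterion. Together with (6), this proves (S) and (Q). □

General tangent processes have no common integral representation. We instead glue copies of them along a randomly shifted grid, and couple each copy with the one that it refines.

**Proposition 4** *In the setting of Theorem 2, assume that B1 holds and that $t\mapsto\mu_t$ is of Baire class one. Then some process with continuous paths satisfies (S) at every $t\in E$.*

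*Proof of Proposition 4*

Write $\|\cdot\|$ for the norm of $C[0,1]$ and $\pi$ for the Prokhorov distance. By Strassen (1965), two laws on $C[0,1]$ at distance $p$ have a coupling $(Z,Z')$ with $\mathbb P(\|Z-Z'\|>p)\le p$. Apply Lemma 2 with $\theta(t)=\mu_t$ and $b=0$.

*Construction.* Let $U$ be uniform on $[0,1]$. The cells of generation $k$ are the intervals $J=[x_J,x_J+r_k]$ with $x_J\in U+r_k\mathbb Z$. The generations are nested, since $r_k/r_{k+1}$ is an integer. The label of $J$ is $s_J=\tau_k(x_J)$.

Working conditionally on $U$, we attach to every cell with $s_J\ne\partial$ a random function $Z_J$ of law $\mu_{s_J}$, by induction on $k$. Suppose that $J$ has a parent $I$ with $s_I\ne\partial$. By self-similarity and stationarity of increments,
$$\widehat Z_J(u)=\Big(\frac{r_{k-1}}{r_k}\Big)^{\alpha(s_I)}\Big[Z_I\Big(\frac{x_J-x_I+r_ku}{r_{k-1}}\Big)-Z_I\Big(\frac{x_J-x_I}{r_{k-1}}\Big)\Big]$$
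has law $\mu_{s_I}$. Put $p_J=\pi(\mu_{s_I},\mu_{s_J})$. Draw $Z_J$ from the conditional law, given $\widehat Z_J$, of a Strassen coupling. Thus
$$\mathbb P\big(\|Z_J-\widehat Z_J\|>p_J\,\big|\,U\big)\le p_J.\tag{7}$$
If $J$ has no such parent, draw $Z_J$ independently and put $p_J=1$. Only countably many labels occur, so the construction is measurable in $U$.

Call $J$ *active* if $s_J\neq\partial$ and
$$\|Z_J\|\le T_J:=\min(k,\log(1/p_J)).$$
Write $Z^\circ(u)=Z(u)-uZ(1)$. Define a continuous function $F_k$ by
$$F_k(x_J+r_ku)=r_k^{\alpha(s_J)}Z_J^\circ(u),\qquad0\le u\le1,$$
on the active cells of generation $k$, and $F_k=0$ on the others. On $J$ we have $|F_k|\le2kw_k(x_J)\le2k8^{-k}$.

Let $L_k$ denote linear interpolation at the nodes $U+r_k\mathbb Z$, and set
$$X=\sum_{j\ge1}L_{j+1}F_j,\qquad X_k=\sum_{j<k}L_{j+1}F_j+F_k.$$
The series converges uniformly, so $X$ is continuous. Because the grids are nested,
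$$X_{k+1}=L_{k+1}X_k+F_{k+1},\qquad X=L_{k+2}X_{k+1}+\sum_{j\ge k+2}L_{j+1}F_j.\tag{8}$$

Fix $t\in E$ and an arbitrary $K\ge1$. Put $H=\alpha(t)$ and $\mathcal T_\varepsilon f(u)=\varepsilon^{-H}(f(t+\varepsilon u)-f(t))$. We call $[t-K\varepsilon,t+K\varepsilon]$ the window. A cell $J$ of generation $k$ is *near* if $|x_J-t|\le\rho_k$. For large $k$, the parent of a near cell is near. By (ii), as $k\to\infty$,
$$\pi(\mu_{s_J},\mu_t)\to0,\qquad p_J\to0,\qquad r^{\alpha(s_J)-H}\to1,\tag{9}$$
uniformly in $U$, in the near cells $J$ of generation $k$, and in $r\in[r_k^3,1]$. With the same uniformity, $\|Z_J\|$ and $\|\widehat Z_J\|$ are bounded in probability, and $J$ is active with probability tending to one.

*Step 1. If $k\to\infty$, $\varepsilon\ge r_k^3$ and $\varepsilon/r_k\to0$, then $\mathcal T_\varepsilon X_k\to Y_t$ in distribution.*

Let $I_j$ be the cell of generation $j$ that contains $t$, and let $s_j$ be its label. The position of $t$ in $I_k$ is uniform. So, with probability tending to one, $I_k$ is active and contains the window. On $I_k$, the function $X_k$ is then the sum of $r_k^{\alpha(s_k)}Z_{I_k}((y-x_{I_k})/r_k)$ and an affine function of $y$.

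Given a value of $U$ for which $I_k$ contains the window, the image of the first term under $\mathcal T_\varepsilon$ has the law of $\varepsilon^{\alpha(s_k)-H}Y_{s_k}$ on $[-K,K]$. On that interval, $Y_s$ has the law of $u\mapsto(2K)^{\alpha(s)}[Y_s(\frac12+\frac u{2K})-Y_s(\frac12)]$. So (9) gives convergence to $Y_t$.

The affine function has slope
$$-r_k^{\alpha(s_k)-1}Z_{I_k}(1)+\sum_{j<k}\lambda_j,$$
where $\lambda_j$ is the slope of $L_{j+1}F_j$ on $I_{j+1}$. Fix an integer $m$ with $2^{-m}\le1-H$. Since $|\lambda_j|\le1/r_{j+1}$, the terms with $j<k-m$ sum in absolute value to at most $2/r_{k-m}\le2r_k^{H-1}$. Each of the other $m$ terms is zero or equals
$$r_{j+1}^{\alpha(s_j)-1}\widehat Z_{I_{j+1}}(1)-r_j^{\alpha(s_j)-1}Z_{I_j}(1).$$
By (9) the whole slope is $O_{\mathbb P}(r_k^{H-1})$. It contributes $O_{\mathbb P}((\varepsilon/r_k)^{1-H})$ to $\mathcal T_\varepsilon X_k$, and this tends to zero.

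*Step 2. If $\varepsilon\to0$ and $k$ is defined by $r_k^3<\varepsilon\le r_k^{3/2}$, then $\mathcal T_\varepsilon X_{k+1}\to Y_t$ in distribution.*

By passing to subsequences, we may assume that $\nu=\varepsilon/r_{k+1}$ converges in $[0,\infty]$. If $\nu\to0$, Step 1 applies to $X_{k+1}$. Otherwise we apply it to $X_k$, and show that $X_{k+1}-X_k=o_{\mathbb P}(\varepsilon^H)$ uniformly on the window.

The window meets $O(\nu)$ cells $J$ of generation $k+1$. They lie within $O(\varepsilon)$ of $t$, so they are near. With probability tending to one, they are all children of $I_k$ and $I_k$ is active. On that event,
$$(X_k-L_{k+1}X_k)(x_J+r_{k+1}u)=r_{k+1}^{\alpha(s_k)}\widehat Z_J^\circ(u).\tag{10}$$
By (8), $X_{k+1}-X_k$ is the difference between $F_{k+1}$ and (10).

Suppose that $\nu$ has a finite positive limit. The number of cells is then bounded. With probability tending to one they are all active and satisfy $\|Z_J-\widehat Z_J\|\le p_J$. By (9), the difference is $o_{\mathbb P}(r_{k+1}^H)=o_{\mathbb P}(\varepsilon^H)$.

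Suppose that $\nu\to\infty$. Let $M$ be the maximum of $|X_k-L_{k+1}X_k|$ over these cells. Tightness of $\mathcal T_\varepsilon X_k$ gives $M=o_{\mathbb P}(\varepsilon^H)$, so it remains to bound $F_{k+1}$. On a cell with $T_J\le\nu^{H/2}$,
$$|F_{k+1}|\le4\nu^{H/2}r_{k+1}^H=4\nu^{-H/2}\varepsilon^H.$$
The other cells have $p_J\le\exp(-\nu^{H/2})$, and which cells these are depends only on $U$. By (7), outside an event of probability $O(\nu\exp(-\nu^{H/2}))$ they all satisfy $\|Z_J-\widehat Z_J\|\le1$. On these cells (9) and (10) then give
$$|F_{k+1}|\le2M+4r_{k+1}^H=o_{\mathbb P}(\varepsilon^H).$$

*Step 3. Conclusion.* With $k$ as in Step 2, we have $r_{k+2}<\varepsilon^{4/3}$. By tightness, $\mathcal T_\varepsilon L_{k+2}X_{k+1}$ has the same limit as $\mathcal T_\varepsilon X_{k+1}$. By (iii), the last sum in (8) is bounded on the window by
$$\sum_{j\ge k+2}2j\big(r_j^{7H/8}+C8^{-j}\varepsilon\big)=O\big(k\varepsilon^{7H/6}+\varepsilon\big)=o(\varepsilon^H).$$
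Hence $\mathcal T_\varepsilon X\to Y_t$ in distribution. □

*Proof of Theorems 1 and 2*

In Theorem 1, statement 1 implies statements 2 and 3. Each of these implies 4 by Proposition 1, and 4 implies 1 by Proposition 3.

In Theorem 2, sufficiency is Proposition 4. Conversely, suppose that $X$ satisfies (S) on $E$. Proposition 1 gives B1. The law of
$$\big(n^{\alpha_n(t)}(X(t+u/n)-X(t))\big)_{0\le u\le1}$$
depends continuously on $t$. For $t\in E$ it tends to $\mu_t$, because $n^{\alpha_n(t)-\alpha(t)}\to1$. So $t\mapsto\mu_t$ is of Baire class one. □

## 4 Identification result

Let $X$ be observed at the points $p/N$, $0\le p\le N$. We use the localized variation of Benassi, Cohen and Istas (1998),
$$V_N(t)=\sum_{|p/N-t|\le\varepsilon_N}\Delta_{N,p}^2,\qquad\Delta_{N,p}=X\Big(\frac{p+1}N\Big)-2X\Big(\frac pN\Big)+X\Big(\frac{p-1}N\Big),$$
with a narrower window than theirs and a single scale:
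$$\hat\alpha_N(t)=-\frac{\log V_N(t)}{2\log N}.$$
Ayache and Lévy Véhel (2004) use single-scale estimators to identify exponents of Baire class one in their model. Bardet and Surgailis (2013) treat general Gaussian processes under Hölder and uniform covariance assumptions, and obtain rates. The next theorem gives no rate, but it needs no smoothness or uniformity in $t$.

**Theorem 3** *Let $X$ be a centred Gaussian process with continuous paths that satisfies (S) with $Y_t=\sigma(t)B_{\alpha(t)}$ at every $t\in E$. Assume that $N\varepsilon_N\to\infty$ and $\log(N\varepsilon_N)=o(\log N)$. Then, on a single event of probability one, for every $t\in E$, $\hat\alpha_N(t)\to\alpha(t)$ and the pointwise Hölder exponent of $X$ at $t$ equals $\alpha(t)$.*

In particular, the random Hölder exponents of Gaussian processes studied by Ayache (2013) and Esser *et al.* (2026) cannot occur at such points.

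*Proof of Theorem 3*

Let $\omega(t,r)=\sup_{|h|\le r}|X(t+h)-X(t)|$, and let $h_X(t)=\liminf_{r\to0}\log\omega(t,r)/\log r$. Since $V_N(t)\le16(2N\varepsilon_N+1)\,\omega(t,\varepsilon_N+1/N)^2$, we have
$$h_X(t)\le\liminf_N\hat\alpha_N(t).$$
It is enough to show that, almost surely, $h_X\ge\alpha$ and $\limsup\hat\alpha_N\le\alpha$ on $E$.

For a rational $q>0$ and an integer $n$, let $E_{q,n}$ be the set of $t\in E$ such that $\mathbb P(\omega(t,r)\le r^q)\ge3/4$ for all $r\le1/n$. By (S), every $t$ with $\alpha(t)>q$ belongs to some $E_{q,n}$.

We use the inequality of Fernique (1970). If a centred Gaussian element $G$ of a separable Banach space satisfies $\mathbb P(\|G\|\le b)\ge3/4$, then $\mathbb P(\|G\|>xb)\le e^{-cx^2}$ for $x\ge1$, with a universal $c>0$. Choose a point $t'\in E_{q,n}$ in each dyadic interval of length $2^{-j}$ that meets this set. Since $\sum2^je^{-cj^2}<\infty$, almost surely $\omega(t',2^{1-j})\le j2^{(1-j)q}$ for all large $j$ and all chosen $t'$. Hence $\omega(t,2^{-j})\le2j2^{(1-j)q}$ for all $t\in E_{q,n}$. There are countably many pairs $(q,n)$, so almost surely $h_X\ge\alpha$ on $E$.

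The other bound follows the classical argument for nowhere differentiability of Brownian paths. Fix a rational $q$ and an integer $K$. Call $(N,p)$, with $0\le p\le N$, *regular* if the covariance matrix of $(\Delta_{N,p+i})_{1\le i\le K}$ is at least $N^{-2q}$ times the identity. For a regular pair, bounding the Gaussian density gives
$$\mathbb P\Big(\max_{1\le i\le K}|\Delta_{N,p+i}|\le N^{-q-3/K}\Big)\le N^{-3}.$$
Almost surely, this event occurs for only finitely many regular pairs.

Let $t\in E$ with $\alpha(t)<q$, and let $p=\lfloor Nt\rfloor$. By (S), along any subsequence on which $Nt-p$ converges, $N^{\alpha(t)}(\Delta_{N,p+i})_{i\le K}$ converges in distribution to $K$ consecutive second differences of $\sigma(t)B_{\alpha(t)}$. This law does not depend on the subsequence. It is nondegenerate, since these differences have an almost everywhere positive spectral density. The vectors are centred Gaussian, so their covariances converge, and $(N,p)$ is regular for large $N$.

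Consequently $V_N(t)\ge N^{-2q-6/K}$ for large $N$, and $\limsup\hat\alpha_N(t)\le q+3/K$. The exceptional event depends only on $(q,K)$. Letting $q\downarrow\alpha(t)$ and $K\to\infty$ completes the proof. □
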